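\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[shortlabels]{enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\mathrm{d}}

\title{Learning Two Neurons by a Shallow ReLU Network:\\
An Exponential Separation of Implicit Bias from Norm Minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for regression by one-hidden layer ReLU networks, gradient flow can be exponentially more sample-efficient than norm minimisation. For a two-neuron teacher and a bounded input distribution in dimension~$d$, a network of up to exponential width, trained from a small initialisation, reaches zero test error from $O(d\ln d)$ samples. On the same distribution, minimum-norm interpolators, and global minimisers of the loss with weight decay of any strength, have constant test error until the number of samples is exponential in~$d$. We also determine how large such a gap can be: up to logarithmic factors, it is the square of the training time. The results rest on a non-asymptotic analysis of the whole training on orthogonally separable data, which allows the learnt neurons to be almost orthogonal to every input.
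\end{abstract}

\section{Introduction}

The most influential explanation of why overparameterised networks generalise has two steps: gradient-based training finds parameters of small norm, and networks of small norm have small capacity~\cite{NTS15a,NTS15b}. If this explanation were complete, then training could be replaced by explicit norm minimisation at little statistical cost. We show that the cost can be exponential.

\paragraph{Implicit bias and norms.}
For classification by homogeneous networks, gradient flow that has fitted the data converges in direction to a stationary point of a norm minimisation problem~\cite{LL20,JT20}. For regression by shallow ReLU networks, Boursier, Pillaud-Vivien and Flammarion~\cite{BPF22} proved that vanishing initialisations lead to minimum-norm interpolators on orthogonal inputs, and conjectured that the same bias holds more widely. Razin and Cohen~\cite{RC20} argued from matrix factorisation that rank may be a better guide than any norm.

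\paragraph{Exact and approximate minimisation.}
Exact norm minimisation is known to fail for ReLU regression, but in the basic examples it fails only mildly. Vardi and Shamir~\cite{VS21} ruled out every non-trivial exact regulariser for a single neuron, yet showed that the Euclidean norm is minimised up to a factor of~$2$. Chistikov, Englert and Lazi\'c~\cite{CEL23} proved that a wide network recovers a teacher neuron whose angles with the inputs are less than $\pi/4$, and that this rank-one interpolator need not have minimal norm. In their setting its squared norm is within a factor of $\sqrt2$ of the minimum. Constant factors do not affect capacity bounds, so these results leave the two-step explanation standing.

Two questions therefore remain. Does gradient flow on a shallow ReLU network minimise some norm at least approximately? If not, can it generalise where norm minimisation does not?

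\paragraph{Our contributions.}
The answers are no and yes, respectively. We construct distributions $\mathcal D_{d,R}$ with bounded inputs and labels, given by a two-neuron teacher whose weights have size of order~$R$. The input covariance has condition number $O(d)$ for every~$R$.
\begin{itemize}[leftmargin=1.5em]
\item Gradient flow on both layers reaches \textbf{zero test error from $O(d\ln d)$ samples}, whatever the value of~$R\geq d$. The width may be exponential in~$d$, an initialisation scale polynomial in $1/R$ suffices, and the training time to any fixed accuracy is $O(R\ln R)$ (Theorem~\ref{th:learn}).
\item \textbf{Norm-based rules need about $R^2/d$ samples}, for $R$ up to exponential in~$d$ (Theorem~\ref{th:fail}). This covers interpolation, penalties of any strength, approximate minimisers, other norms, deeper networks and whitened inputs. The gap is an arbitrary polynomial when the training time is polynomial, and exponential at the top of the range.
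\item The separation is \textbf{optimal up to logarithmic factors}. Whatever gradient flow achieves in time~$T$, on any bounded distribution, a norm-based rule achieves from $O(T^2)$ samples. Our distributions force $\Omega(T^2/\ln^6T)$ samples, while gradient flow uses $O(\ln T\ln\ln T)$ (Theorem~\ref{th:upper} and Corollary~\ref{cor:sharp}).
\item \textbf{No regulariser with bounded sublevel sets} is minimised even approximately, already for fixed dimension, width and sample size (Corollary~\ref{cor:coercive}).
\item These results use a general \textbf{convergence theorem} for regression on orthogonally separable data (Theorem~\ref{th:dyn}). It replaces the $\pi/4$ condition by a condition on one explicit curve per class, and the initialisation scale that it requires depends only polynomially on the conditioning of the classes.
\end{itemize}
The appendices contain a further comparison with earlier work and all the proofs.

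\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\bar v=v/\|v\|$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. For a distribution of pairs $(x,y)$, let $\risk(h)=\mathbb E(h(x)-y)^2$.

\paragraph{One-hidden layer ReLU network.}
With $\sigma(u)=\max\{u,0\}$ and parameters $\theta=(a,W)$, let
\[
h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad V(\theta)=\tfrac12\|\theta\|^2 .
\]
The Lipschitz constant satisfies $\Lip(h_\theta)\le\sum_j|a_j|\|w_j\|\le V(\theta)$. Neuron~$j$ is \emph{active} on~$x$ if $w_j^\top x>0$.

\paragraph{Balanced initialisation.}
As in~\cite{BPF22,CEL23}, we take $w_j^0=\lambda z_j$ and $a_j^0=s_j\|w_j^0\|$, where $\lambda>0$, $z_j\ne0$ and $s_j\in\{\pm1\}$. In the \emph{random initialisation}, the $z_j\sim\mathcal N(0,\frac1{dm}I)$ and the uniform signs~$s_j$ are independent.

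\paragraph{Mean square loss gradient flow.}
The loss is $L(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-h_\theta(x_i))^2$. A \emph{trajectory} is a locally absolutely continuous curve $\theta^t$ such that, for almost all~$t$,
\begin{equation}\label{eq:flow}
\dot a_j=w_j^\top g_j,\qquad \dot w_j=a_jg_j,\qquad
g_j\in\frac1n\sum_{i=1}^n(y_i-h_\theta(x_i))\,\partial\sigma(w_j^\top x_i)\,x_i ,
\end{equation}
where $\partial\sigma(0)=[0,1]$. Every Clarke subgradient flow of~$L$ is a trajectory.

\paragraph{Basic observations.}
By~\eqref{eq:flow}, $a_j^2-\|w_j\|^2$ is constant, and $\ln\|w_j\|$ changes at rate at most $\|g_j\|$. Hence $a_j^t=s_j\|w_j^t\|\neq0$ for all~$t$.

\section{Assumptions}

The \emph{classes} are the non-empty sets among $I_s=\{i\mid\sgn y_i=s\}$ for $s=\pm1$. Let $\tilde x_i=\sgn(y_i)\,\bar x_i$.

\begin{assumption}\label{as:1}
For some $\delta\in(0,1]$ the following hold.
\begin{enumerate}[(i)]
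\item $\|x_i\|,|y_i|\in[\delta,1/\delta]$ and $\tilde x_i^\top\tilde x_{i'}\ge\delta$ for all $i,i'\in[n]$.
\item $\sum_j\|z_j\|^2\le2$, and each $-s_j\bar z_j$ is at distance at least~$\delta$ from $\cone\{\tilde x_1,\dots,\tilde x_n\}$. For each class $I_s$, some neuron of sign~$s$ is initially active on a point of~$I_s$.
\item A neuron that at some time is active on no training point is constant from then on.
\end{enumerate}
\end{assumption}

Part~(i) is orthogonal separability~\cite{PL21}. Part~(iii) is the convention on deactivated neurons from~\cite{CEL23}; it will be vacuous for $\mathcal D_{d,R}$.

For each class let
\[
H_s=\frac1n\sum_{i\in I_s}x_ix_i^\top,\qquad \gamma_s=\frac1n\sum_{i\in I_s}|y_i|\,x_i ,
\]
and define its \emph{yardstick} $\alpha_s$ by
\begin{equation}\label{eq:yard}
\alpha_s(0)=0,\qquad \dd\alpha_s/\dd\tau=\gamma_s-\|\alpha_s\|H_s\alpha_s .
\end{equation}
Up to a change of time, this is the path of one linear neuron trained on the class from an infinitesimal initialisation. We require that it keeps separating its class from the other one.

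\begin{assumption}\label{as:2}
For some $\kappa\ge2/\delta$, each class satisfies $H_s\succeq I/\kappa$, and $s\,\bar\alpha_s(\tau)^\top\tilde x_i\ge1/\kappa$ for all $\tau>0$ and $i\in[n]$.
\end{assumption}

Let $p\ge1/n$ be the smallest non-zero fraction of the training points on which a vector can be active.

\begin{assumption}\label{as:3}
$\lambda_1:=\sqrt2\,\lambda\exp\bigl(8/(p\delta^6)\bigr)\le\kappa^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

To check Assumption~\ref{as:2}, we view the yardstick as a spectral filter. Dropping the subscript~$s$, let $r=\|\alpha\|$, let $v^*=H^{-1}\gamma$ be the least-squares fit of the class, let $E(v)=\frac12(v-v^*)^\top H(v-v^*)$, and for $\eta>0$ let
\[
\varphi_\eta(\tau)=r(\tau)\int_0^\tau\eta\exp\Bigl(-\eta\int_{\tau'}^\tau r\Bigr)\dd\tau' .
\]
Solving~\eqref{eq:yard} as a linear equation gives $r\alpha=\varphi_Hv^*$, where $\varphi_H$ applies $\eta\mapsto\varphi_\eta$ to the eigenvalues of~$H$.

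\begin{lemma}\label{l:yard}
Suppose $H\succ0$ and $\gamma\ne0$. On $\tau>0$:
\begin{enumerate}[(i)]
\item $r$ is increasing, and $r/\tau$ is non-increasing and at most $\|\gamma\|$;
\item $1-e^{-\eta r\tau}\le\varphi_\eta\le\min\{2,\eta r\tau\}$, and $\varphi_{\eta'}\le2\varphi_\eta$ whenever $\eta'\le\eta$;
\item $E(r\alpha)$ is non-increasing and at most $\|v^*\|^{3/2}/(3\tau)$, and $r^2\le\|v^*\|$.
\end{enumerate}
\end{lemma}

Thus no eigen-coordinate overshoots its target by more than a factor of~$2$, however ill-conditioned $H$ is. One consequence is that our assumptions on the data include those of~\cite{CEL23}, which is the one-class case of the following.

\begin{proposition}\label{pr:quarter}
Let $\psi<\pi/4$. Suppose that each class $I_s$ spans $\mathbb R^d$, that its points have angles at most~$\psi$ with $v_s^*$, and that all other training points have angles greater than $\pi/2+\psi$ with~$v_s^*$. Then Assumption~\ref{as:2} holds for some~$\kappa$.
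\end{proposition}

\section{First phase: sorting or deactivation}

Let $T_0=4/(p\delta^4)$. Let $J_s$ be the set of neurons of sign~$s$ that are active on some training point at every time in $[0,T_0]$. We call these neurons \emph{live}; the others are constant from time $T_0$ on. By that time, each live neuron is active on exactly the class of its own sign.

\begin{lemma}\label{l:first}
Under Assumptions~\ref{as:1}--\ref{as:3}, we have $\sum_j\|w_j^{T_0}\|^2\le\lambda_1^2$, and $J_s\ne\emptyset$ for each class~$I_s$. At time $T_0$, every live neuron satisfies $s_j\bar w_j^\top\tilde x_i\ge\delta/3$ for all $i\in[n]$.
\end{lemma}

\section{Second phase: tracking and convergence}

The residuals may now stay of constant size for a very long time. Any neuron whose activation boundary met the data during that time could grow exponentially and start to memorise. We show that no boundary ever returns to the data. For a class $I_s$ and $t\ge T_0$, let
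\[
v^t=\sum_{j\in J_s}\|w_j^t\|\,w_j^t,\qquad
\rho^t=\Bigl(\sum_{j\in J_s}\|w_j^t\|^2\Bigr)^{1/2},\qquad
\tau^t=\int_{T_0}^t\rho^{t'}\dd t' .
\]
Below, $P$ stands for a quantity bounded by $\kappa^{O(1)}$, with an absolute exponent that does not depend on~$C_0$.

\begin{lemma}\label{l:second}
Under Assumptions~\ref{as:1}--\ref{as:3}, no live neuron changes its set of active training points after time~$T_0$. For each class there is a time $T_1\le T_0+6\ln(1/\rho^{T_0})/(\delta\|\gamma\|)$ such that, for all $t\ge T_1$:
\begin{enumerate}[(i)]
\item $\rho\ge r(\tau^t)/2\ge\delta/4$ and $\rho\le P$;
\item $\|\bar w_j-v/\rho^2\|\le P\sqrt{\lambda_1}$ for all $j\in J_s$;
\item $\dd E(v)/\dd t\le-2\rho^2E(v)/\kappa$.
\end{enumerate}
\end{lemma}

A direct Gr\"onwall comparison with the yardstick would need $\lambda$ to be exponentially small in~$\kappa$. We avoid this by using that~\eqref{eq:yard} is the gradient flow of the convex function $\|\alpha\|^3/3-\alpha^\top v^*$ in the metric $H^{-1}$, and is therefore contractive.

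\begin{theorem}\label{th:dyn}
Under Assumptions~\ref{as:1}--\ref{as:3}, the trajectory converges to some $\theta^\infty$, and
\[
\Bigl|h_{\theta^\infty}(x)-\sum_{\text{classes }I_s}s\,\sigma(v_s^{*\top}x)\Bigr|\le P\sqrt{\lambda_1}\,\|x\|
\qquad\text{for all }x\in\mathbb R^d .
\]
Moreover, $W^\infty$ is within Frobenius distance $P\sqrt{\lambda_1}$ of a matrix whose rank is at most the number of classes.
\end{theorem}

\section{Generalisation of gradient flow}

Let $\nu=1/100$ and $R\ge d$. To sample from $\mathcal D_{d,R}$, draw independently and uniformly two signs $s,\beta\in\{\pm1\}$, a bit $\chi\in\{0,1\}$ and a unit vector $\xi\in\mathbb R^{d-3}$, and set
\[
x=\begin{cases}
(\phantom{-}1,\ \beta/R,\ -\nu\chi,\ \nu\xi)&\text{if }s=+1,\\
(-1,\ -\nu\chi,\ \beta/R,\ \nu\xi)&\text{if }s=-1,
\end{cases}
\qquad y=s\,(1+\beta/4).
\]
Then $\|x\|,|y|\le2$, and the labels are given by the teacher
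\[
y=\sigma(v_+^{*\top}x)-\sigma(v_-^{*\top}x),\qquad
v_+^*=e_1+\tfrac R4e_2,\qquad v_-^*=-e_1+\tfrac R4e_3 .
\]
The vector $\xi$ is irrelevant to the label, but it makes the training points easy to tell apart. The coordinate that carries $\beta$ in one class has constant variance in the other. Indeed, conditioning on~$s$ gives, for every $w=(w_1,w_2,w_3,w')$,
\[
\operatorname{Var}(w^\top x)\ge\bigl(w_1+\tfrac\nu4(w_2-w_3)\bigr)^2+\tfrac{\nu^2}8(w_2^2+w_3^2)+\tfrac{\nu^2}{d-3}\|w'\|^2 ,
\]
so the covariance has condition number $O(d)$ uniformly in~$R$.

\begin{proposition}\label{pr:sample}
Let $d\ge C$ and $n\ge Cd\ln d$. With probability at least $1-e^{-cn/d}$ over $(s_i,\beta_i,\chi_i,\xi_i)_{i\in[n]}$, the following hold for all $R\ge d$. Each class has at least $n/3$ points, every non-zero vector is active on at least $n/10$ points, and Assumption~\ref{as:2} holds with $\kappa=CR^2$.
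\end{proposition}

Since $p$ is now a constant, the initialisation scale need not depend on~$n$.

\begin{theorem}\label{th:learn}
Let $R\ge d\ge C$, $n\ge Cd\ln d$, $m\le e^{cd}$ and $\lambda\le R^{-C}$. Draw $n$ samples from $\mathcal D_{d,R}$ and a random initialisation. With probability at least $1-e^{-cn/d}-e^{-cd}-2(3/4)^m$, every trajectory converges, and
\[
\risk(h_{\theta^\infty})=0 .
\]
Moreover, for every $\varepsilon\in(0,1]$ and $t\ge C\bigl(\ln(1/\lambda)+R\ln(R/\varepsilon)\bigr)$, we have $|h_{\theta^t}(x)-y|\le\varepsilon$ on the whole support of $\mathcal D_{d,R}$.
\end{theorem}

The theorem covers all solutions of~\eqref{eq:flow}, and limits of Euler polygons are such solutions~\cite[\S7]{F88}. So its guarantee at a given finite time, with $2\varepsilon$ in place of~$\varepsilon$, also holds for gradient descent with a sufficiently small step size.

\section{Predictors with small norm}

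Call a learning rule \emph{$\Lambda$-norm-controlled} if, on every sample of size~$n$, its output~$h$ satisfies $\Lip(h)\le\Lambda V(\theta)$ for every interpolator~$\theta$ of width $n+1$. This is a weak requirement.

\begin{proposition}\label{pr:rules}
Consider a rule that minimises a regulariser $\Psi$ subject to $L=0$, or minimises $L+\mu\Psi$ for any $\mu>0$, which may depend on the data. Suppose that all hidden layers have width at least $n+1$. The rule is $\Lambda$-norm-controlled with:
\begin{enumerate}[(i)]
\item $\Lambda=1$ if $\Psi$ is $\|\theta\|^2$ or $\Lip(h_\theta)$;
\item $\Lambda=\sqrt d$ if $\Psi$ is the path norm $\sum_j|a_j|\|w_j\|_1$, or $\|a\|$ times the nuclear norm of~$W$;
\item $\Lambda=2^{D/2}$ if the network has $D$ layers and $\Psi=\|\theta\|^2$.
\end{enumerate}
In (i) and (ii), minimising only up to a factor~$K$ multiplies $\Lambda$ by~$K$. Applying an invertible linear map to the inputs multiplies $\Lambda$ by its condition number, which for whitening $\mathcal D_{d,R}$ is $O(\sqrt d)$.
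\end{proposition}

\begin{theorem}\label{th:fail}
Let $R\ge d\ge C$ and $2\le n\le e^{cd}$, and draw $n$ samples from $\mathcal D_{d,R}$.
\begin{enumerate}[(i)]
\item Every function $h$ with $\Lip(h)\le R/8$ has $\risk(h)\ge1/64$.
\item With probability at least $1-e^{-cd}$, there is an interpolator $\theta^\circ$ of width $n+1$, the same for all~$R$, with $V(\theta^\circ)\le C\sqrt{nd\ln^3n}$.
\end{enumerate}
On that event, every $\Lambda$-norm-controlled rule has risk at least $1/64$ whenever $n\ln^3n\le cR^2/(\Lambda^2d)$.
\end{theorem}

Theorems~\ref{th:learn} and~\ref{th:fail} apply to the same sample and the same architecture when $Cd\ln d\le n<m\le e^{cd}$. Letting $R$ grow gives a ReLU counterpart of the result of Razin and Cohen~\cite{RC20}.

\begin{corollary}\label{cor:coercive}
Fix $d\geq C$ and $Cd\ln d\le n<m\le e^{cd}$, and let $\lambda=R^{-C}$. On the events of Theorems~\ref{th:learn} and~\ref{th:fail}, which do not depend on~$R$, the following holds for every real function $\Psi$ of the parameters whose sublevel sets are bounded. As $R\to\infty$ we have $\Psi(\theta^\infty)\to\infty$, although $\risk(h_{\theta^\infty})=0$ and the fixed network $\theta^\circ$ interpolates every one of the datasets.
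\end{corollary}

The large gaps above need long training. This is unavoidable, and our distributions are almost extremal.

\begin{theorem}\label{th:upper}
For every $T\ge1$ there is a $1$-norm-controlled rule with the following property. On any distribution with $\|x\|,|y|\le2$, its output $\hat h$ from $n$ samples satisfies
\[
\mathbb E\risk(\hat h)\le\risk(h_\theta)+CT/\sqrt n
\]
for every $\theta$, of any width, that a trajectory with $\|\theta^0\|^2\le2$ can reach by time~$T$ on any sample from that distribution.
\end{theorem}

\begin{corollary}\label{cor:sharp}
For every large $T$ there is a distribution with $\|x\|,|y|\le 2$ such that, with probability at least $0.99$, gradient flow reaches risk at most $1/T$ by time~$T$ from $O(\ln T\ln\ln T)$ samples. On this distribution, every $1$-norm-controlled rule needs $\Omega(T^2/\ln^6T)$ samples to reach risk below $1/64$ with probability $1/2$, and $O(T^2)$ samples suffice for one such rule.
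\end{corollary}

\section{Conclusion}

The distinction between rank and norm found in~\cite{CEL23} can decide whether a network generalises at all. On $\mathcal D_{d,R}$, gradient flow passes over interpolators of far smaller norm and converges to a network of nearly rank two, which is correct on every input in the support. The benefit of this implicit bias over norm control can be quadratic in the training time, and no larger.

Our distributions are constructed for the purpose, and we do not claim that such gaps are typical. Their signal lives at scale $1/R$, so it does not survive input noise much larger than that. We have assumed a balanced initialisation, and have not given an explicit step size for gradient descent. Natural next questions are whether comparable gaps arise from power-law spectra, and what replaces the exponent~$2$ when the trained network is deep.

\appendix

\section{Related work}

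\paragraph{Training dynamics.}
The division into two phases and the use of yardsticks follow~\cite{CEL23}. That work also showed that the eigen-coordinates cross their targets in order, which is the idea behind Lemma~\ref{l:yard}(i). The monotonicity of activations on orthogonally separable data is from~\cite{PL21,MMV24}. The conservation law in Appendix~\ref{app:second} is the usual one for linear networks~\cite{DHL18}, and the change of time that turns a linear neuron into a mirror flow is from~\cite{A21}.

\paragraph{Convergence to least squares.}
The closest result to Theorem~\ref{th:dyn} is by Boursier and Flammarion~\cite{BF25b}. They obtain two least-squares neurons for a noisy linear teacher and nearly isotropic inputs, so training generalises by not interpolating. Their teacher has small norm, and a norm penalty learns it too. In our setting the labels are noiseless, training does interpolate, and penalties of all strengths fail. Collapse to a linear fit can also prevent learning~\cite{HS22,BF25a}, so gradient flow does not dominate norm control in general.

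\paragraph{Norms as explanations.}
Recent comparisons of trained ReLU networks with minimum-norm interpolators treat orthogonal~\cite{T26} and high-dimensional~\cite{LWTM26} data. Norm-based explanations are known to fail in matrix factorisation~\cite{RC20,LLL21}, and regularisation-based ones for specially designed losses in stochastic convex optimisation~\cite{DFKL20,SSK21}. Ardeshir, Hsu and Sanford~\cite{AHS23} showed that minimum-norm ReLU networks are polynomially suboptimal for learning parity, in comparison with an estimator restricted to ridge functions. We know of no earlier exponential separation between training a ReLU network and minimising its norm. Memorisation with total weight about $\sqrt n$ was studied in~\cite{BELM20}; we include a short proof of the version that we need.

\section{Proofs for the assumptions}

\begin{proof}[Proof of Lemma~\ref{l:yard}]
Primes on functions denote derivatives in~$\tau$. Let $\zeta_\eta=\varphi_\eta/r>0$, so that
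\[
\zeta_\eta'=\eta(1-\varphi_\eta),\qquad \varphi_\eta'=r'\zeta_\eta+r\eta(1-\varphi_\eta).
\]
Suppose $r'\ge0$ on $(0,\tau]$. Then on this interval $\varphi_\eta$ increases while it is below~$1$, and once it reaches $1$ it stays at least~$1$. So if $\varphi_\eta(\tau)<1$, then $\varphi_\eta<1$ on all of $(0,\tau]$. For $\eta'\le\eta$ we have
\[
(\zeta_\eta-\zeta_{\eta'})'=(\eta-\eta')(1-\varphi_\eta)-\eta'r(\zeta_\eta-\zeta_{\eta'}),
\]
and hence
\begin{equation}\label{eq:order}
\varphi_\eta(\tau)<1\ \text{ and }\ \eta'\le\eta\quad\Longrightarrow\quad\varphi_{\eta'}(\tau)\le\varphi_\eta(\tau).
\end{equation}

Let $\eta_k$ be the eigenvalues of~$H$, and $v_k^*$ the coordinates of $v^*$ in an orthonormal eigenbasis. The quantity
\[
Q:=rr'=\alpha^\top\alpha'=\sum_k(v_k^*)^2\eta_k\zeta_{\eta_k}(1-\varphi_{\eta_k})
\]
is positive for small $\tau$. Suppose it has a first zero $\tau>0$. By~\eqref{eq:order}, there is $\eta_*$ such that $(\eta_k-\eta_*)(1-\varphi_{\eta_k})\le0$ at $\tau$ for all~$k$. At that time $\alpha''=-rH\alpha'$ and $Q=0$, so
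\[
Q'=\|\alpha'\|^2-r\sum_k(v_k^*)^2\eta_k\zeta_{\eta_k}(\eta_k-\eta_*)(1-\varphi_{\eta_k})\ge\|\alpha'\|^2>0 .
\]
The last inequality holds because~\eqref{eq:yard} is locally Lipschitz and so cannot reach an equilibrium in finite time. But $Q'\le0$ at a first zero. Hence $r'>0$ throughout.

Each $\zeta_\eta$ is therefore concave while $\varphi_\eta<1$, and non-increasing afterwards. So $\zeta_\eta/\tau$ is non-increasing, and so is $r/\tau=(\sum_k(v_k^*\zeta_{\eta_k}/\tau)^2)^{1/2}$, whose limit at $0$ is $\|\gamma\|$. This proves~(i).

By (i), $\int_{\tau'}^\tau r$ lies between $r(\tau)(\tau-\tau')/2$ and $r(\tau)(\tau-\tau')$, which gives the two-sided bound in~(ii). The last claim in (ii) follows from~\eqref{eq:order} if $\varphi_\eta<1$, and from $\varphi_{\eta'}\le2$ otherwise.

For (iii), we have $E(r\alpha)'=-r\bigl(\|\alpha'\|^2+(r')^2\bigr)\le0$. The function $r^3/3-\alpha^\top v^*$ starts at~$0$, is at least $-\frac23\|v^*\|^{3/2}$, and has derivative $-2E(r\alpha)$. Hence $\tau E(r\alpha)\le\|v^*\|^{3/2}/3$. In particular $r\alpha\to v^*$, so $r^2$ increases to $\|v^*\|$.
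\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:quarter}]
The Gram matrix of a class has positive entries. By the Perron--Frobenius theorem, a top eigenvector of~$H$ lies in the cone of the class, and so has angle at most~$\psi$ with~$v^*$. Give it the index~$1$, and let $\pi_k=(v_k^*)^2/\|v^*\|^2$. Since $0\le\varphi_{\eta_k}\le2\varphi_{\eta_1}$,
\[
\Bigl(\sum_k\pi_k\varphi_{\eta_k}\Bigr)^2\ge\pi_1^2\varphi_{\eta_1}^2+2\pi_1\varphi_{\eta_1}\sum_{k>1}\pi_k\varphi_{\eta_k}\ge\pi_1\sum_k\pi_k\varphi_{\eta_k}^2 .
\]
Thus $\cos^2\angle(\alpha,v^*)\ge\pi_1\ge\cos^2\psi$, and the cosine is positive. The triangle inequality for angles completes the proof.
\end{proof}

\section{Proof for the first phase}

\begin{proof}[Proof of Lemma~\ref{l:first}]
As long as $|h_\theta(x_i)|\le|y_i|/2$ for all~$i$, we have $g_j=\sum_ic_{ji}\tilde x_i$, where $c_{ji}\ge0$ and $G_j:=\sum_ic_{ji}\le2/\delta^2$. Moreover $c_{ji}\ge|y_i|\|x_i\|/(2n)$ if neuron $j$ is active on~$x_i$. Hence $\|w_j^t\|\le\|w_j^0\|e^{2t/\delta^2}$. Up to time $T_0$ this gives $\sum_j\|w_j\|^2\le\lambda_1^2$ and $|h_\theta(x_i)|\le\lambda_1^2/\delta<\delta/2$. By continuity, all of this holds on $[0,T_0]$.

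We have $\dd(s_jw_j)/\dd t=\|w_j\|g_j$. So $s_jw_j^t-s_jw_j^0\in\cone\{\tilde x_i\}$, and Assumption~\ref{as:1}(ii) gives
\begin{equation}\label{eq:noshrink}
\|w_j^t\|\ge\delta\|w_j^0\| .
\end{equation}
Also each $s_jw_j^\top\tilde x_i$ is non-decreasing. So a neuron that is initially active on a point of its own class stays active on it, and $J_s\ne\emptyset$.

Let $\ell_j^t=\int_0^t\|w_j\|G_j\,\dd t'$. Then
\[
s_jw_j^\top\tilde x_i\ge\delta\ell_j-\|w_j^0\|,\qquad \|w_j\|\le\|w_j^0\|+\ell_j .
\]
Once $\ell_j\ge2\|w_j^0\|/\delta$, these give $s_j\bar w_j^\top\tilde x_i\ge\delta/3$ for all~$i$. A live neuron has $G_j\ge p\delta^2/2$ on $[0,T_0]$. By~\eqref{eq:noshrink}, it has $\ell_j^{T_0}\ge T_0\,p\delta^3\|w_j^0\|/2=2\|w_j^0\|/\delta$.
\end{proof}

\section{Proofs for the second phase}\label{app:second}

\begin{proof}[Proof of Lemma~\ref{l:second}]
Let $T_*\in(T_0,\infty]$ be the first time after $T_0$ at which a live neuron is orthogonal to a training point. We work on $[T_0,T_*)$ and bound all the $|\bar w_j^\top\bar x_i|$ away from zero there, which implies $T_*=\infty$.

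On this interval the classes evolve independently. Fix one, let $j,k$ range over $J_s$, and put $b_j=\|w_j\|$. For either sign~$s$,
\[
\dot w_j=b_jg,\qquad\dot b_j=w_j^\top g,\qquad g=\gamma-Hv .
\]
Hence $\dot v=(\rho^2I+\sum_jw_jw_j^\top)g$, and
\[
\dd E(v)/\dd t\le-\rho^2\|g\|^2\le-2\rho^2E(v)/\kappa ,
\]
which is~(iii). Since $\|H\|,\|\gamma\|,\|v^*\|\le P$, it follows that $\|g\|\le P$ throughout. Let $u=v/\rho$, $\rho_0=\rho^{T_0}\le\lambda_1$ and $\vartheta=\sqrt{\rho_0}$. By Assumption~\ref{as:3}, each quantity $P\vartheta$ below is smaller than any fixed negative power of $\kappa$ that we need.

\emph{Invariants.}
Differentiation shows that
\[
D_{jk}:=b_jb_k-w_j^\top w_k=\tfrac12b_jb_k\|\bar w_j-\bar w_k\|^2
\]
is constant, so $D_{jk}\le2b_j^{T_0}b_k^{T_0}$. Multiplying by $b_k/\rho$, summing over~$k$ and using the Cauchy--Schwarz inequality gives the first inequality below. Multiplying that by $b_j/\rho$ and summing over $j$ gives the second:
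\begin{equation}\label{eq:inv}
b_j(\rho-\bar w_j^\top u)\le2b_j^{T_0}\rho_0,\qquad 0\le\rho^2-\|u\|^2\le2\rho_0^2 .
\end{equation}

\emph{Leaving the origin.}
Let $T_1$ be the first time at which $\rho^2=\delta^2/2$. Before it, $|v^\top x_i|\le|y_i|/2$ on the class. So the estimates in the proof of Lemma~\ref{l:first} continue to hold for its neurons. They give $s\,\bar w_j^\top\tilde x_i\ge\delta/3$ for all~$i$, and
\[
\dd\ln b_j/\dd t\ge\delta G_j/3\ge\delta\|\gamma\|/6 .
\]
Therefore $\dd\rho/\dd\tau=\dd\ln\rho/\dd t\ge\delta\|\gamma\|/6$, which yields the bound on~$T_1$. When $\rho$ reaches $\vartheta$, we have $r(\tau)\le\|\gamma\|\tau\le6\vartheta/\delta$, and so $\|u-\alpha\|\le P\vartheta$.

\emph{Tracking the yardstick.}
From $\dot\rho=u^\top g$ and the formula for $\dot v$,
\[
\dd u/\dd\tau=g+Bg,\qquad B=\rho^{-2}\Bigl(\sum_jw_jw_j^\top-uu^\top\Bigr).
\]
Here $B\succeq0$ by the Cauchy--Schwarz inequality, and its trace is at most $2\rho_0^2/\rho^2$ by~\eqref{eq:inv}. Also $\bigl\|v-\|u\|u\bigr\|\le2\rho_0^2$. So, while $\rho\ge\vartheta$,
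\[
\dd u/\dd\tau=\gamma-\|u\|Hu+e,\qquad\|e\|\le P\vartheta^2 .
\]
Let $\Delta=u-\alpha$. Expanding both sides of the equality below verifies that
\[
\Delta^\top(\|u\|u-r\alpha)=\tfrac12(\|u\|+r)\bigl(\|\Delta\|^2+(\|u\|-r)^2\bigr)\ge\tfrac12\|\Delta\|^3 .
\]
Consequently
\[
\frac{\dd}{\dd\tau}\,\Delta^\top H^{-1}\Delta\le-\|\Delta\|^3+2\kappa\|\Delta\|\|e\| .
\]
The right-hand side is negative when $\|\Delta\|^2>2\kappa\|e\|$, and $\Delta^\top H^{-1}\Delta$ is within a factor $P$ of $\|\Delta\|^2$. Hence $\|\Delta\|\le P\vartheta$ for as long as $\rho\ge\vartheta$.

This applies up to $T_1$, where it gives $r\ge\delta/2$. Since $r$ is increasing, afterwards $\rho\ge\|u\|\ge r-P\vartheta\ge r/2\ge\delta/4$, so $\rho$ never returns to~$\vartheta$. Also $\rho\le r+P\vartheta\le P$ by Lemma~\ref{l:yard}(iii). This proves~(i). Together with (iii), it gives $\int_{T_1}^{T_*}\|g\|\,\dd t\le P$.

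\emph{Keeping the neurons together.}
Let $\Theta=\max_{j,k}\|\bar w_j-\bar w_k\|$. At time $T_1$ we have $b_j\ge b_j^{T_0}$, so by~\eqref{eq:inv},
\[
\|\bar w_j-u/\rho\|^2\le2(1-\bar w_j^\top u/\rho)\le4\rho_0/\rho .
\]
Thus $\Theta^{T_1}\le P\vartheta$. The vector $u/\rho=v/\rho^2$ is a convex combination of the $\bar w_j$, so
\[
\dd\ln(b_j/\rho)/\dd t=(\bar w_j-u/\rho)^\top g\ge-\Theta\|g\| .
\]
As the $D_{jk}$ are constant, it follows that
\[
\Theta^t\rho^t\le\Theta^{T_1}\rho^{T_1}\exp\int_{T_1}^t\Theta\|g\|\,\dd t' .
\]
While the integral is at most~$1$, we have $\Theta\le P\vartheta$, and then the integral is at most $P\vartheta<1$. So $\Theta\le P\vartheta$ throughout, which proves~(ii).

Finally, after $T_1$ we have $\|\bar w_j-\bar\alpha\|\le\Theta+\|u/\rho-\bar\alpha\|\le P\vartheta$. By Assumption~\ref{as:2}, $s\,\bar w_j^\top\tilde x_i\ge1/(2\kappa)$ for all~$i$. Hence $T_*=\infty$.
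\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dyn}]
By Lemma~\ref{l:second}(i) and~(iii), in each class $v^t\to v^*$ and $g\to0$ exponentially fast, while $\rho$ is bounded. So the parameters converge. By part~(ii),
\[
\Bigl|\sum_{j\in J_s}b_j^2\sigma(\bar w_j^\top x)-\sigma(v^\top x)\Bigr|\le P\sqrt{\lambda_1}\|x\|,\qquad
\sum_{j\in J_s}\|w_j-b_jv/\rho^2\|^2\le P\lambda_1 .
\]
The squared norms of the remaining neurons sum to at most $\lambda_1^2$, and both claims follow.
\end{proof}

\section{Proofs for the generalisation}

\begin{proof}[Proof of Proposition~\ref{pr:sample}]
\emph{Active fractions.}
Let $w\ne0$. Given $\chi=0$ and the class~$s$, the variable $w^\top x$ is $sw_1$ plus a symmetric variable. If $w_1\ne0$, it is positive with probability at least $1/2$ for $s=\sgn w_1$. If $w_1=0$, the symmetric variable is almost surely non-zero for at least one~$s$. In both cases $\mathbb P(w^\top x>0)\ge1/8$. Over all $w$ and~$R$, these events are given by one affine inequality in $(\beta,\chi,\xi)$ for each value of~$s$, so they form a family of VC dimension $O(d)$. By the Vapnik--Chervonenkis inequality, all their empirical frequencies are at least $1/10$, except with probability $e^{-cn}$. The class sizes are handled by Hoeffding's inequality.

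\emph{A good event.}
The isometry $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$ exchanges the classes, so we treat $s=+1$. Write $\langle\cdot\rangle$ for the average over this class, $k=d-3$, and $M=I-k\langle\xi\xi^\top\rangle$. Let $\varepsilon_0$ be a small absolute constant. Except with probability $e^{-cn/d}$:
\begin{enumerate}[(a)]
\item $\langle\chi\rangle\in[\frac13,\frac23]$, $|\langle\beta\rangle|,|\langle\chi\beta\rangle|\le\varepsilon_0$, and $\|M\|\le1/4$;
\item $\|\langle\omega\xi\rangle\|\le\varepsilon_0/\sqrt k$ for each $\omega\in\{1,\chi,\beta\}$;
\item $|\xi_i^\top M^l\langle\omega\xi\rangle|\le2^{-l}\varepsilon_0/k$ for each such~$\omega$, all $l\ge0$, and all $i\in[n]$ in both classes.
\end{enumerate}
Parts (a) and (b) follow from the scalar and vector Hoeffding inequalities and concentration of sub-Gaussian sample covariances~\cite[Theorem~4.6.1]{V18}. For~(c), condition on everything except the signs of the vectors $\xi_{i'}$, which do not affect~$M$. The quantity in (c) is then the absolute value of a Rademacher sum whose squared coefficients add up to at most
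\[
\xi_i^\top M^l\langle\xi\xi^\top\rangle M^l\xi_i/|I_+|\le4\cdot16^{-l}/(kn).
\]
So it exceeds its bound with probability at most $2\exp(-4^l\varepsilon_0^2n/(8k))$. We sum over $\omega$, $l$ and~$i$, and use $n\ge Cd\ln d$.

From here on, constants in $O(\cdot)$ do not depend on $\varepsilon_0$. By (a) and~(b), the second moment of $(1,\chi,\beta,\sqrt k\,\xi)$ over the class is at least $cI$. Hence $H_+\succeq cR^{-2}I$, and the least-squares fit is the teacher neuron~$v_+^*$.

\emph{The yardstick.}
Replacing $H_+$ and $\gamma_+$ by the class averages only rescales~$\tau$, so we do that. Write $r\alpha=(v_1,v_2,v_3,v')$ and $q=v_2/R$. On the class, the prediction is
\[
r\alpha^\top x=v_1+q\beta-\nu v_3\chi+\nu v'^\top\xi .
\]
By Lemma~\ref{l:yard}(iii), its mean square error is at most $\langle y^2\rangle\le2$. So $v_1,q,v_3=O(1)$ for all~$\tau$. Let $\mu=\min\{1,r\tau\}$. By Lemma~\ref{l:yard}(ii), $\varphi_\eta\le2\mu$ for $\eta\le2$, and $\varphi_\eta\ge0.63\mu$ for $\eta\ge1$. We apply variation of constants to three blocks of~\eqref{eq:yard} in turn.

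The last $k$ coordinates $\alpha_\xi$ satisfy
\[
\dd\alpha_\xi/\dd\tau=-r\eta(I-M)\alpha_\xi+\nu f,\qquad
f=(1-v_1)\langle\xi\rangle+\nu v_3\langle\chi\xi\rangle+(\tfrac14-q)\langle\beta\xi\rangle ,
\]
where $\eta=\nu^2/k$. For $A\ge0$, expanding $e^{\eta AM}$ in powers of $M$ and using~(c) gives $|\xi_i^\top e^{-\eta A(I-M)}f|\le O(\varepsilon_0/k)\,e^{-\eta A/2}$. Taking $A=\int_{\tau'}^\tau r$ and integrating over $\tau'$,
\begin{equation}\label{eq:nuis}
|\nu v'^\top\xi_i|\le O(\varepsilon_0)\,\varphi_{\eta/2}\le O(\varepsilon_0)\,\mu\qquad\text{for all }i\in[n].
\end{equation}

By (a) and~\eqref{eq:nuis}, the second coordinate satisfies $\dd\alpha_2/\dd\tau=-rR^{-2}\alpha_2+R^{-1}(\frac14+O(\varepsilon_0))$. Hence $q=\varphi_{1/R^2}\cdot(\frac14+O(\varepsilon_0))$, and so $0\le q\le0.52\mu$.

Finally, let $K$ be the second moment of $(1,-\nu\chi)$ over the class, and let $e=(1,0)$. Then
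\[
\dd(\alpha_1,\alpha_3)/\dd\tau=-rK(\alpha_1,\alpha_3)+Ke+O(\varepsilon_0).
\]
The eigenvalues of $K$ satisfy $\eta_1\in[1,2]$ and $\eta_2\ge\nu^2/9$, so $(v_1,v_3)=\varphi_Ke+O(\varepsilon_0)\mu$. A top eigenvector of $K$ lies in $\cone\{e,(1,-\nu)\}$, so $\|\varphi_Ke-\varphi_{\eta_1}e\|\le2\nu\mu$. For small $\varepsilon_0$ we obtain $v_1\ge0.6\mu$ and $|v_3|\le0.03\mu$.

\emph{Margins.}
These bounds give $r\alpha^\top x_i\ge\mu/20$ on the positive class. On the negative class, since $v_2\ge0$,
\[
r\alpha^\top x_i=-v_1-\nu v_2\chi_i+v_3\beta_i/R+\nu v'^\top\xi_i\le-\mu/2 .
\]
By Lemma~\ref{l:yard}, $r\le2\tau$ and $r^2\le\|v_+^*\|\le R$. So $\mu\ge\min\{1,r^2/2\}\ge r^2/R$, and $\bar\alpha^\top\tilde x_i\ge1/(40R)$ for all~$i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learn}]
Every $\sgn(y_i)x_i$ is within distance $1/10$ of~$e_1$. Except with probability $e^{-cd}$, every $j$ has $|\bar z_j^\top e_1|\le1/2$ and $m\|z_j\|^2\in[\frac12,2]$. A given neuron has sign $s$ and is active on a given point of $I_s$ with probability~$1/4$. So, with the stated probability, the conclusions of Proposition~\ref{pr:sample} hold, and so does Assumption~\ref{as:1} with $\delta=1/2$. Its part~(iii) is vacuous, and all neurons are live. Since $p\ge1/10$, we have $T_0=O(1)$ and $\lambda_1=O(\lambda)$, so Assumption~\ref{as:3} holds. The trajectory converges by Theorem~\ref{th:dyn}.

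Fix a class. We have $\|\gamma\|\in[\frac14,2]$, and $\rho^{T_0}\ge c\lambda/\sqrt m$ by~\eqref{eq:noshrink}. So $T_1=O(\ln(1/\lambda)+d)$, and $\tau^{T_1}\ge r(\tau^{T_1})/\|\gamma\|\ge c$.

Let $S=CR^{3/2}$ with $C$ large. By Lemma~\ref{l:yard}(iii) and $H\succeq cR^{-2}I$, at $\tau=S$ we have $\|r\alpha-v^*\|\le R/8$, and therefore $r(S)^2\ge R/8$. By Lemma~\ref{l:yard}(i) and Lemma~\ref{l:second}(i), while $t\geq T_1$ and $\tau^t\le S$,
\[
\dd\tau/\dd t=\rho\ge r(S)\,\tau/(2S)\ge c\tau/R .
\]
So $\tau^t$ reaches $S$ within a further time $O(R\ln R)$. From then on $\rho^2\ge R/32$, and Lemma~\ref{l:second}(iii) gives $\dd E(v)/\dd t\le-cE(v)/R$. Hence $\|v^t-v^*\|\le\varepsilon/8$ for both classes at the times in the statement.

Every $x$ in the support has $\|x\|\le2$ and $|v_\pm^{*\top}x|\ge3/4$. So at those times $v^\top x$ has the sign of $v^{*\top}x$, and absolute value at least $1/2$. By Lemma~\ref{l:second}(ii), each $w_j^\top x$ in the class has that sign too. Thus $h_{\theta^t}(x)=s\,v^\top x$ for the class $s$ of~$x$, which is within $\varepsilon$ of~$y$. Letting $\varepsilon\to0$ gives $\risk(h_{\theta^\infty})=0$.
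\end{proof}

\section{Proofs for the predictors with small norm}

We use one standard observation. Let $\mathcal A\subset\mathbb R^n$ be the convex hull of the vectors $\pm(\sigma(w^\top x_i))_{i\in[n]}$ with $\|w\|=1$. The outputs of any network $\theta$ on the sample lie in $V(\theta)\mathcal A$. Conversely, by Carath\'eodory's theorem and balancing of the layers, every point of $U\mathcal A$, for $U\geq0$, is the output of a network of width $n+1$ with $V\le U$.

\begin{proof}[Proof of Proposition~\ref{pr:rules}]
The output of the rule has $\Psi$-value at most that of any interpolator, or $K$ times that for an approximate minimiser. Parts (i) and (ii) follow because, after halving $\|\theta\|^2$, each regulariser there lies between $\Lip(h_\theta)$ and $\Lambda V(\theta)$.

For (iii), split a shallow interpolator with norm $V$ into its positive and its negative neurons. Each part computes a function of constant sign, which can be carried through the remaining layers by one unit per layer. After rescaling the layers of each part to have equal Frobenius norms, we obtain an interpolator with $D$ layers and squared norm at most $2DV^{2/D}$. Any network $\theta$ with $D$ layers has Lipschitz constant at most $(\|\theta\|^2/D)^{D/2}$, which gives the bound $2^{D/2}V$.

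Transforming the inputs by $A$ multiplies the norm needed for interpolation by at most $\|A^{-1}\|$. Composing the output with $A$ multiplies its Lipschitz constant by at most $\|A\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
For (i), flipping $\beta$ moves the input by $2/R$ and the label by $1/2$, but moves $h$ by at most $1/4$. So the two errors differ by at least $1/4$, and their mean square is at least $1/64$.

For (ii), except with probability $e^{-cd}$ we have $|\xi_i^\top\xi_{i'}|\le1/2$ for all $i\ne i'$. Let $g\sim\mathcal N(0,I_{d-3})$. Then $\mathbb E\,\sigma(g^\top\xi)\sigma(g^\top\xi')=F(\xi^\top\xi')$, where~\cite{CS09}
\[
2\pi F(u)=\sqrt{1-u^2}+u(\pi-\arccos u),\qquad
2\pi F''(u)=\sum_{l\ge0}\binom{2l}{l}\frac{u^{2l}}{4^l}.
\]
So the Taylor coefficients of $F$ are non-negative, and the one of even degree $l\ge2$ is at least $1/(2\pi l^3)$. Take the least even $l\ge\log_2(2n)$. The $l$th entrywise power of the Gram matrix of the $\xi_i$ is at least $I/2$ by diagonal dominance, and all other entrywise powers are positive semi-definite. Hence $\Gamma=(F(\xi_i^\top\xi_{i'}))_{i,i'}\succeq I/(4\pi l^3)$.

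Let $y$ be the vector of labels and $f(g)=\sum_i(\Gamma^{-1}y)_i\,\sigma(g^\top\xi_i)$. Then
\[
\mathbb E\,f(g)\sigma(g^\top\xi_i)=y_i,\qquad \mathbb E\,f(g)^2=y^\top\Gamma^{-1}y\le Cnl^3 .
\]
So $y\in U\mathcal A$ for $U=\nu^{-1}\mathbb E|f(g)|\|g\|\le C\sqrt{ndl^3}$. Only neurons supported on the last $d-3$ coordinates are used, so the resulting interpolator does not depend on~$R$.

The final claim follows because $\Lambda V(\theta^\circ)\le R/8$ in the stated range of~$n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coercive}]
Since $\risk(h_{\theta^\infty})=0$, Theorem~\ref{th:fail}(i) gives $V(\theta^\infty)>R/8$. So $\theta^\infty$ leaves every sublevel set of~$\Psi$ as $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Along a trajectory on a sample of any size $N$, by~\eqref{eq:flow},
\[
\dd V/\dd t=\frac2N\sum_{i=1}^N(y_i-h_\theta(x_i))\,h_\theta(x_i)\le\frac1{2N}\sum_{i=1}^Ny_i^2\le2 .
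\]
So $V(\theta)\le3T$ for every $\theta$ in the statement.

The rule minimises $L$ over networks of width $n+1$ with $V\le3T$, breaks ties by minimising~$V$, and clips the output to $[-2,2]$. Its network has norm at most that of any interpolator, so the rule is $1$-norm-controlled. By the observation on~$\mathcal A$, its training error is at most that of~$\theta$, whose expectation is $\risk(h_\theta)$.

On inputs of norm at most~$2$, the networks with $V\le3T$ have Rademacher complexity $O(T/\sqrt n)$~\cite{NTS15b,B17}. The clipped square loss is $8$-Lipschitz in the prediction. By symmetrisation and contraction, the expected risk of the rule exceeds its expected training error by $O(T/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $R=cT/\ln T$, $d=\lceil C\ln T\rceil$, $m\in[C,e^{cd}]$ and $\lambda=R^{-C}$, with the constant in $d$ large enough that $R^2\le e^{cd}$. Theorem~\ref{th:learn} with $\varepsilon=T^{-1/2}$ gives the first claim. Theorem~\ref{th:fail} gives the lower bound $\Omega(R^2/(d\ln^3R))=\Omega(T^2/\ln^6T)$. Theorem~\ref{th:upper} and Markov's inequality give the last claim.
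\end{proof}

\end{document}
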